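\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\Eup}{\overline{\mathcal E}}
\newcommand{\Elo}{\underline{\mathcal E}}

\title{Exact Error Exponents of Kernel Two-Sample Tests\\ in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a fixed dimension, kernel two-sample tests attain the best possible exponential decay rate $D^*$ of the type-II error probability. We determine what remains of this optimality when the dimension $d$ grows with the sample size $N$ and the two distributions differ on an unknown subspace of fixed dimension, so that $D^*$ stays constant. For $N=d^a$ with $\ell<a<\ell+1$, the best exponent over all kernels is an explicit quantity $D_\ell$, the least cost in relative entropy of making the moments of degree at most $\ell$ agree. A Gaussian kernel attains it, and the converse assumes no regularity of the kernel. For distributions with Gaussian tails these exponents stop increasing at $\ell=2$. In particular, if the means and covariances agree, then no kernel test is exponentially consistent with $\exp(o(d^{1/3}))$ samples, however large $D^*$ is. With the usual distribution-free threshold, we show that the transition to $D^*$ occurs at $\log N$ of order $\sqrt d$. The loss can be avoided: after the pooled sample is trimmed by a convex program, a polynomial-time test comes arbitrarily close to $D^*$ with polynomially many samples.
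\end{abstract}

\section{Introduction}

A two-sample test receives $n$ samples from $P$ and $m$ samples from $Q$, and has to decide whether $P=Q$. Tests based on the maximum mean discrepancy (MMD) \cite{Gretton} are a standard choice. They are often applied to data with many coordinates, of which only a few directions carry the difference between $P$ and $Q$.

A natural measure of such a test is the exponent at which its type-II error probability decays in $N=n+m$ under a level constraint. Zhu, Chen and Chen \cite{ZCC} found the largest possible exponent $D^*$ and showed that the MMD test attains it for a broad class of kernels; see also \cite{ZCCY}. Hence, in a fixed dimension, the kernel does not affect the exponent. Later work gives other optimal tests \cite{Grootveld,Ramdas26} and second-order terms on finite alphabets \cite{Harsha}, again for fixed distributions. For growing dimension $d$, the authors of \cite{ZCC} propose to call a sequence of alternatives fair when $D^*$ is held fixed, refining a proposal of \cite{Ramdas15}. Their theorems do not say which exponent a kernel test achieves along such a sequence.

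Much is known about the power of MMD tests in high dimension. The power decreases with $d$ against fair alternatives \cite{Ramdas15}, and central limit theorems are available for smooth isotropic kernels \cite{GaoShao,YanZhang}. The closest result to ours is that of Yan and Zhang \cite{YanZhang}, who show that these kernels detect moments of higher and higher order as $N$ grows relative to $d$. A similar hierarchy is known for kernel regression \cite{Ghorbani}. Such results describe typical samples and cannot give an error exponent. The large deviation argument of \cite{ZCC} does not apply either, because it requires a fixed sample space.

Our first goal is to find the best exponent over all kernels. We consider distributions that differ on an unknown subspace of fixed dimension and are standard Gaussian on its complement. We prove that the best exponent is a step function of $\log N/\log d$, whose values $D_0\le D_1\le\cdots\le D^*$ have a finite-dimensional variational formula. Unlike the hierarchy for power, this one ends at a degree set by the tails of the distributions. It ends at $D_2$ for Gaussian mixtures and at $D_0=0$ for Cauchy distributions, and it stays there until $N$ is exponential in a power of $d$. The main tool is a principle that turns information about pair marginals into a lower bound on the acceptance probability, for every measurable kernel.

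Our second goal is to recover $D^*$. A test that maximizes over projections attains it as soon as $N/d\to\infty$, but we know no efficient way to compute that test. We therefore give a polynomial-time test that reweights the pooled sample before computing an MMD. It approaches $D^*$ with polynomially many samples. The loss of exponent is thus caused by fixing the kernel in advance.

Section~\ref{sec:pre} defines the tests and the alternatives. Section~\ref{sec:main} states and discusses the results, Section~\ref{sec:app} applies them to fair alternatives, and Section~\ref{sec:con} concludes. Complete proofs are in the appendix.

\section{Maximum mean discrepancy, kernel tests, and hidden alternatives}
\label{sec:pre}

All limits are taken as $d\to\infty$, with $N=N_d\to\infty$ and $n/N\to c\in(0,1)$. The level $\alpha\in(0,1)$ is fixed, and logarithms are natural. We write $Pf=\int f\,dP$, and $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence. A test has level $\alpha$ if it rejects with probability at most $\alpha$ whenever $P=Q$, for every distribution $P$ on $\R^d$.

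\paragraph{Maximum mean discrepancy}
Let $z^N$ be the pooled sample, whose first $n$ entries come from $P$. Let $\hat P_n$ and $\hat Q_m$ be the two empirical measures. For a positive definite kernel $k$ with reproducing kernel Hilbert space (RKHS) norm $\|\cdot\|_k$, the MMD is $d_k(P,Q)=\sup_{\|h\|_k\le1}(Ph-Qh)$. The unbiased estimate of its square is
\[
U_k(z^N)=\sum_{i\ne j}w_{ij}k(z_i,z_j),\qquad
w_{ij}=\begin{cases}1/(n(n-1)),& i,j\le n,\\ 1/(m(m-1)),& i,j>n,\\ -1/(nm),&\text{otherwise.}\end{cases}
\]
We use this formula for any real function $k$ of two variables. The weights satisfy
\begin{equation}\label{eq:w}
\sum_{j:j\neq i}w_{ij}=0\ \text{ for each } i,\qquad \sum_{i\ne j}|w_{ij}|=4 .
\end{equation}

\paragraph{Kernel tests and thresholds}
We need only one property of the threshold: a nonpositive estimate should not force rejection.

\begin{definition}
A sequence of possibly randomized tests is a \emph{kernel test} if there are symmetric measurable functions $k=k_d:\R^d\times\R^d\to\R$ and numbers $a_N=e^{-o(N)}$ such that every sample with $U_k(z^N)\le0$ is accepted with probability at least $a_N$.
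\end{definition}

The kernel may depend on $d$, $n$ and $m$. It need not be bounded, continuous or positive definite. Comparing $U_k$ with any nonnegative threshold, even a data-dependent one, gives a kernel test. So do the following procedures.

\begin{itemize}
\item The \emph{distribution-free test} studied in \cite{ZCC}. Here $k$ is positive definite with $0\le k\le K$, and the test accepts if
\[
d_k(\hat P_n,\hat Q_m)\le\gamma_{n,m}:=\bigl(\sqrt{K/n}+\sqrt{K/m}\bigr)\bigl(2+\sqrt{2\log(2/\alpha)}\bigr).
\]
It has level $\alpha$ \cite[Theorem~7]{Gretton}. It is a kernel test because
\begin{equation}\label{eq:bias}
d_k^2(\hat P_n,\hat Q_m)\le U_k+K(1/n+1/m),\qquad \gamma_{n,m}^2\ge4K(1/n+1/m).
\end{equation}
\item The permutation test based on $U_k$ with $B=o(N)$ random permutations, at any level, and the full permutation test at any level $\alpha<\alpha_0$, where $\alpha_0>0$ depends only on $c$. Indeed, given the pooled sample, the permuted statistic $U$ is a centered polynomial of degree two in the labels. Hypercontractivity on the slice \cite{LeeYau,Filmus} gives $\E U^4\le C_c(\E U^2)^2$, and hence $\Pb(U\ge0)\ge\alpha_0:=1/(4C_c)$. If $U_k\le0$, the exact $p$-value is therefore at least $\alpha_0$, and the Monte Carlo $p$-value equals $1$ with probability at least $\alpha_0^B$.
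\end{itemize}

\paragraph{Hidden alternatives}
Fix $r\ge1$ and two distinct continuous densities $p,q$ on $\R^r$. We assume throughout that
\[
\textbf{(A1)}\qquad \min\{p(\theta),q(\theta)\}\ge\exp(-Ce^{C|\theta|})\quad\text{for some } C .
\]
Let $G_d$ be the standard Gaussian law on $\R^d$. For a $d\times r$ matrix $V$ with orthonormal columns, let $P_V$ be the law of $V\theta+(I-VV^T)x$, where $\theta\sim p$ and $x\sim G_d$ are independent. Define $Q_V$ from $q$ in the same way. This is a two-sample form of the hidden-direction model of \cite{DKS}.

A test may depend on $p$ and $q$, but not on $V$. Let $\beta$ be its type-II error probability against $(P_V,Q_V)$, averaged over a uniformly distributed $V$, and put
\[
\Elo=\liminf-\tfrac1N\log\beta,\qquad \Eup=\limsup-\tfrac1N\log\beta .
\]
For rotation-invariant tests the error is the same for every $V$. Our achievability bounds all hold uniformly in $V$, for tests that do not use $p$, $q$ or $r$.

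The optimal exponent of \cite{ZCC} for the pair $(P_V,Q_V)$ does not depend on $d$ or $V$:
\[
D^*=\inf_R\ cD(R\|p)+(1-c)D(R\|q)=-\log\int p^cq^{1-c}\in(0,\infty).
\]
Their converse still gives $\Eup\le D^*$ for every level $\alpha$ test. To see this, let $W\propto p^cq^{1-c}$, and draw both samples from the law $W_V$ defined like $P_V$. The test accepts with probability at least $1-\alpha$. The log-likelihood ratio against $P_V^n\times Q_V^m$ is $N(D^*+o_{\Pb}(1))$, since its summands have laws free of $d$ and $V$. A change of measure gives the claim.

\section{Main results}
\label{sec:main}

To bound the type-II error from below, we construct a random sample that is cheap in relative entropy and on which $U_k\le0$ is not too unlikely. The first step shows that it is enough to control the pair marginals of this sample.

\subsection{From pair marginals to acceptance probabilities}

Let $Z=(Z_1,\dots,Z_N)$ be a random sample in any measurable space $\mathcal X$, with arbitrary dependence. Let $\mathsf M$ be the law of $(Z_i,Z_j)$ for a uniformly random ordered pair $i\ne j$. Draw $(\zeta_1,\zeta_3)$ and $(\zeta_2,\zeta_4)$ from $\mathsf M$, independently of each other and of $Z$. Let $Z'$ be $Z$ with four uniformly random distinct positions overwritten by $\zeta_1,\dots,\zeta_4$.

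\begin{theorem}[Pair principle]\label{thm:pair}
Let $n,m\ge2$ and $N\ge20$. Suppose that
\begin{equation}\label{eq:pair}
|\E\,U_h(Z)|\le N^{-7}\quad\text{for every measurable } h:\mathcal X^2\to[-1,1].
\end{equation}
Then every symmetric measurable $k:\mathcal X^2\to\R$ satisfies
\[
\max\bigl\{\Pb(U_k(Z)\le0),\ \Pb(U_k(Z')\le0)\bigr\}\ge N^{-15}.
\]
\end{theorem}

No integrability of $k$ is assumed. If $k$ has heavy tails relative to the median of $U_k(Z)$, the four new points can reverse the sign of the statistic. Otherwise $k$ can be truncated and \eqref{eq:pair} applies. The proof is in Appendix~\ref{app:pair}.

\subsection{Exact exponent of kernel tests}

For $f:\R^r\to\R$ and an integer $\ell\ge0$, define
\[
J(f)=-c\log\int p\,e^{-f/c}-(1-c)\log\int q\,e^{f/(1-c)},\qquad
D_\ell=\sup_{\deg f\le\ell}J(f),
\]
where the supremum is over polynomials. This is a two-sample analogue of the mismatched divergence of \cite{Unnikrishnan}. Lemma~\ref{lem:dual} shows that $D_\ell$ is the infimum of $cD(R\|p)+(1-c)D(S\|q)$ over compactly supported $R,S$ whose moments agree up to degree $\ell$. It also shows that $0=D_0\le D_1\le\dots\le D^*$, with $D_\ell=D^*$ exactly when $\log(p/q)$ is a polynomial of degree at most $\ell$.

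\begin{theorem}\label{thm:stair}
Fix an integer $\ell\ge0$ and $\delta>0$.
\begin{enumerate}
\item[(i)] If $N\le d^{\ell+1-\delta}$, then every kernel test has $\Eup\le D_\ell$.
\item[(ii)] If $N\ge d^{\ell+\delta}$, then the distribution-free test with $k(x,y)=\exp(-|x-y|^2/(2d\log d))$ has $\Elo\ge D_\ell$.
\end{enumerate}
Hence, if $\log N/\log d\to a\in(\ell,\ell+1)$, the best exponent of a level $\alpha$ kernel test is exactly $D_\ell$.
\end{theorem}

\begin{proof}[Proof outline]
For (i), we pay $D_\ell$ per point to match the moments up to degree $\ell$. The remaining difference can still be detectable. It adds a positive definite function $\Gamma$ to the signed pair marginal that determines $\E U_k$. We cancel this term by replacing a small fraction of the sample with dependent points whose pair density is $1-\kappa\Gamma$. Such points exist when $N\le d^{\ell+1-\delta}$, and Theorem~\ref{thm:pair} then applies. For (ii), a damped polynomial of degree $\ell$ has RKHS norm $o(\sqrt N)$, and a Chernoff bound gives the exponent. See Appendix~\ref{app:stair}.
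\end{proof}

One might expect $D_\ell$ to increase to $D^*$. However, $J(f)$ is finite only if $f$ is exponentially integrable in both directions, and this limits the degree of $f$. The next theorem shows that the limit persists far beyond polynomial sample sizes.

\begin{theorem}\label{thm:collapse}
Assume that for some $s>0$ and some $C$,
\[
\textbf{\upshape(A2)}\qquad \min\{p(\theta),q(\theta)\}\ge\exp(-C(1+|\theta|^s)).
\]
\begin{enumerate}
\item[(i)] If $\log N=o(d^{1/3})$, then every kernel test has $\Eup\le D_{\lfloor s\rfloor}$.
\item[(ii)] If $\log N=o(d^{1/2})$, then the distribution-free test has $\Eup\le D_{\lfloor s\rfloor}$ for every sequence of continuous kernels.
\item[(iii)] If $\log N/d^{1/2}\to\infty$, then the distribution-free test with $k(x,y)=\exp(\sqrt d(\langle\tilde x,\tilde y\rangle-1))$, where $\tilde x=x/\sqrt{1+|x|^2}$, has $\Elo=\Eup=D^*$.
\end{enumerate}
\end{theorem}

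\begin{proof}[Proof outline]
Once the moments up to degree $\lfloor s\rfloor$ agree, a few outliers in each sample can make the two characteristic functions agree near the origin, at arbitrarily small extra cost. Folding the outliers into a cube of side $2T$ then matches all moments up to a degree proportional to $T$. We take $T$ of order $d^{1/3}$ in (i) and $d^{1/2}$ in (ii). In (iii), trigonometric witness functions have RKHS norm $e^{O(\sqrt d)}$. See Appendix~\ref{app:collapse}.
\end{proof}

By Theorem~\ref{thm:stair}(ii), the bounds in (i) and (ii) are attained once $N\ge d^{\lfloor s\rfloor+\delta}$. For Gaussian mixtures, for example, the best exponent of a kernel test is $D_2$ on the whole range $d^{2+\delta}\le N\le\exp(o(d^{1/3}))$.

\subsection{Optimal exponent and tests that attain it}

We give two tests that adapt to the sample.

\paragraph{Sliced test}
Let $k_1(a,b)=e^{-(a-b)^2/2}$ on $\R$, and let $\hat P_n^v,\hat Q_m^v$ be the empirical measures of the projections on a unit vector $v$. With a sufficiently large absolute constant $C$, accept if
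\[
\sup_{|v|=1}d_{k_1}^2(\hat P_n^v,\hat Q_m^v)\le C\sqrt{\frac{d+\log(1/\alpha)}{\min\{n,m\}}}.
\]
This is a kernel version of the half-space statistic of \cite{Beran}.

\paragraph{Trimmed test}
Let $\Phi(x)\in\R^M$ list the orthonormal Hermite polynomials on $\R^d$ of total degree at most $L=\lfloor\log N/(2\log(d+1))\rfloor$. Then $M\le(d+1)^L\le\sqrt N$. For each $\epsilon\in\{1/2,1/3,\dots,1/\lceil\log N\rceil\}$, consider the convex program
\begin{equation}\label{eq:program}
\min\Bigl\{\Bigl|\sum_{i}\omega_i\Phi(z_i)\Bigr|:\ \omega\in[0,1]^N,\ \sum_i\omega_i\ge(1-\epsilon)N,\ \omega_i=0\text{ if }|\Phi(z_i)|^2>M\log N\Bigr\}.
\end{equation}
If it is feasible, solve it to additive accuracy $N$. The solver receives the pooled sample in a random order and without labels. Reject if, for some feasible $\epsilon$,
\begin{equation}\label{eq:trim}
\Bigl|\frac1n\sum_{i\le n}\omega_i\Phi(z_i)-\frac1m\sum_{i>n}\omega_i\Phi(z_i)\Bigr|^2>\frac2\alpha\Bigl(\frac1n+\frac1m\Bigr)M\log^2N .
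\end{equation}
The running time is polynomial in $N$ and $d$. Program \eqref{eq:program} is essentially the dual of the one-class support vector machine \cite{Scholkopf}. Reweighting a sample to control its low-degree moments is a standard idea in robust estimation \cite{DK}.

\begin{theorem}\label{thm:opt}
Both tests have level $\alpha$.
\begin{enumerate}
\item[(i)] If $N/d\to\infty$, the sliced test has $\Elo=\Eup=D^*$.
\item[(ii)] For every $\delta>0$ there is $a=a(p,q,c,\delta)$ such that the trimmed test has $\Elo\ge D^*-\delta$ whenever $N\ge d^a$. In particular, it has $\Elo=\Eup=D^*$ whenever $\log N/\log d\to\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:opt}. Trimming removes the outliers responsible for Theorem~\ref{thm:collapse}, and the probability that it fails is too small to affect the exponent.

\subsection{Discussions}

\paragraph{Kernel choice}
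A single Gaussian kernel, with a bandwidth close to that of the median heuristic, is optimal on every step of Theorem~\ref{thm:stair}. Our lower bounds on $\Pb(U_k\le0)$ are uniform in $k$. They therefore also hold when a rotation-invariant kernel, or its bandwidth, is selected on independent training data of any size.

\paragraph{Other lower bounds}
Moment matching along a hidden direction underlies lower bounds for statistical queries \cite{DKS} and for polynomial threshold tests \cite{DKLP}. Those bounds show that a class of tests cannot distinguish two hypotheses. Ours determine the error exponent, and they apply at sample sizes where the tests are already consistent.

\paragraph{Cases not covered}
We do not determine the exponent at the transitions $N=d^{\ell+o(1)}$. For general kernel tests, we do not know whether $d^{1/3}$ in Theorem~\ref{thm:collapse}(i) can be replaced by $d^{1/2}$. The full permutation test at a level $\alpha\ge\alpha_0$ is covered only if its threshold for $U_k$ is taken to be nonnegative.

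\section{Application to fair alternatives}
\label{sec:app}

Theorem~\ref{thm:opt} supports the proposal of \cite{ZCC}: in this model, $D^*$ is the optimal exponent as soon as $N/d\to\infty$. For kernel tests, however, alternatives with the same $D^*$ can behave very differently.

\begin{corollary}
\begin{enumerate}
\item[(a)] If $p,q$ are Gaussian, a kernel test attains $D^*$ when $N\ge d^{2+\delta}$. If their covariances differ, no kernel test does so when $N\le d^{2-\delta}$.
\item[(b)] If $p,q$ are any two Cauchy densities, every kernel test has exponent $0$ when $\log N=o(d^{1/3})$.
\item[(c)] Let $q=\mathcal N(0,1)$ and $p=\frac12\mathcal N(-b,1-b^2)+\frac12\mathcal N(b,1-b^2)$, with $0<b<1$. Then $D^*\to\infty$ as $b\to1$, and the test of Theorem~\ref{thm:stair}(ii) has $\beta\to0$ when $N\ge d^{4+\delta}$. Nevertheless, every kernel test has exponent $0$ when $\log N=o(d^{1/3})$.
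\end{enumerate}
\end{corollary}

\begin{proof}
In (a), $\log(p/q)$ has degree at most two, and exactly two if the covariances differ. In (b), A2 holds with $s=1/2$.

In (c), A2 holds with $s=2$ and the first two moments agree. Jensen's inequality gives $J(f)\le\int(p-q)f=0$ for quadratic $f$, so $D_2=0$. As $b\to1$, the density $p$ concentrates on a set of vanishing $q$-measure, so $\int p^cq^{1-c}\to0$ by H\"older's inequality. Finally, take $f(\theta)=-\theta^4$ in the witness \eqref{eq:gausswit} below. Acceptance forces $\hat P_nh-\hat Q_mh\le o(1)$, whereas this difference tends to $2b^4>0$ in probability.
\end{proof}

\section{Conclusion}
\label{sec:con}

We determined the best type-II error exponent of kernel two-sample tests against alternatives hidden in a low-dimensional subspace. At polynomial sample sizes it is the cost of matching finitely many moments, and the tails of the distributions limit how many moments count. A fixed kernel can therefore need a stretched exponential number of samples to have any positive exponent. Trimming the pooled sample brings the exponent arbitrarily close to the optimum with polynomial sample size and running time.

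\appendix
\section*{Appendix}

Constants $C,C',c_1>0$ may change from line to line. They do not depend on $d$, $N$, $V$ or the kernel. We say that random variables have \emph{bounded moments} if each absolute moment is bounded uniformly in $d$.

\section{Proof of the pair principle}
\label{app:pair}

Let $t$ be a median of $U_k(Z)$. If $t\le0$ we are done, so assume $t>0$. Put $\tau=N^6t$ and
\[
H=k(\zeta_1,\zeta_3)-k(\zeta_1,\zeta_4)-k(\zeta_2,\zeta_3)+k(\zeta_2,\zeta_4),\qquad \delta=\Pb(|H|>\tau).
\]

\paragraph{Case $\delta\ge N^{-10}$}
With probability at least $\delta/2$ we have both $U_k(Z)\le t$ and $|H|>\tau$. Fix such values of $Z$ and $\zeta$, and consider the at most $N^4$ placements of the four points.

Average $U_k(Z')$ over all placements. By \eqref{eq:w}, every term involving some $\zeta_a$ receives coefficient zero. Each original pair survives with the same probability. The average is therefore
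\[
\frac{(N-4)(N-5)}{N(N-1)}\,U_k(Z)\le t .
\]

Next fix distinct $i,i'\le n$ and distinct $j,j'>n$. Place $\zeta_1,\zeta_2$ at $i,j$ in either order, and $\zeta_3,\zeta_4$ at $i',j'$ in either order. The alternating sum of $U_k(Z')$ over these four placements is
\[
2(w_{ii'}+w_{jj'}-w_{ij'}-w_{ji'})H .
\]
The factor in parentheses is at least $(1/n+1/m)^2\ge16/N^2$. So some placement has $|U_k(Z')|>8N^4t$. If all placements gave positive values, their average would exceed $8t$, a contradiction. Hence $\Pb(U_k(Z')\le0)\ge\delta/(2N^4)\ge N^{-15}$.

\paragraph{Case $\delta<N^{-10}$}
By Fubini's theorem there are $x_0,y_0$ such that
\[
k_0(x,y)=k(x,y)-k(x,y_0)-k(x_0,y)+k(x_0,y_0)
\]
satisfies $\mathsf M(|k_0|>\tau)\le N^{-10}$. By \eqref{eq:w}, $U_{k_0}=U_k$. Let $h=k_0\mathbf 1\{|k_0|\le\tau\}$ and $Y=U_h(Z)$. A union bound gives $\Pb(Y\ne U_k(Z))\le N^{-8}$, so $\E Y_+\ge t(1/2-N^{-8})$. By \eqref{eq:pair}, $\E Y\le t/N$. Thus $\E Y_-\ge t/3$. Since $|Y|\le4\tau$, it follows that $\Pb(Y<0)\ge N^{-6}/12$, and
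\[
\Pb(U_k(Z)\le0)\ge N^{-6}/12-N^{-8}\ge N^{-15}.\tag*{\qed}
\]

\section{Witness functions and changes of measure}

\subsection{Witness functions}

\begin{lemma}\label{lem:chernoff}
Let $J(f)>-\infty$, and let $h=h_d$ be functions on $\R^d$ such that
\begin{equation}\label{eq:mgf}
P_Ve^{-Nh/n}\to\int p\,e^{-f/c},\qquad Q_Ve^{Nh/m}\to\int q\,e^{f/(1-c)} .
\end{equation}
Then under $P_V^n\times Q_V^m$, for any $\eta=\eta_d$,
\[
\Pb(\hat P_nh-\hat Q_mh\le\eta)\le\exp\bigl(-N(J(f)-\eta-o(1))\bigr).
\]
Condition \eqref{eq:mgf} holds if the $h_d$ are uniformly bounded and $h_d(x)-f(V^Tx)\to0$ in probability under $P_V$ and $Q_V$.
\end{lemma}

\begin{proof}
By Markov's inequality, the probability is at most $e^{N\eta}(P_Ve^{-Nh/n})^n(Q_Ve^{Nh/m})^m$. The last claim follows from bounded convergence.
\end{proof}

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item[(a)] The supremum of $J$ over real trigonometric polynomials, with arbitrary frequencies, is $D^*$.
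\item[(b)] The supremum defining $D_\ell$ is attained. We have $D_\ell\le D^*$, with equality if and only if $\log(p/q)$ is a polynomial of degree at most $\ell$.
\item[(c)] $D_\ell$ is the infimum of $cD(R\|p)+(1-c)D(S\|q)$ over compactly supported $R,S$ with equal moments up to degree $\ell$. The infimum may be restricted to bounded densities.
\end{enumerate}
\end{lemma}

\begin{proof}
H\"older's inequality gives $J(f)\le D^*$. Equality holds exactly when $f$ differs from $f^*=c(1-c)\log(p/q)$ by a constant, almost everywhere.

(a) Clip $f^*$ to $[-A,A]$. The two integrands in $J$ are bounded by $p+p^cq^{1-c}$ and $q+p^cq^{1-c}$, so the value of $J$ tends to $D^*$ as $A\to\infty$. Moreover, $J$ is continuous under bounded pointwise convergence. We may thus pass from bounded continuous functions to compactly supported ones, then to their periodizations, and then to trigonometric polynomials.

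(b, c) Since $J$ ignores additive constants, work in the finite-dimensional space of polynomials of degree at most $\ell$ with $f(0)=0$. Define $J_T$ by restricting both integrals to the ball $B_T=\{|\theta|\le T\}$. This function is smooth and concave. For $f\neq0$, as $t\to\infty$,
\[
J_T(tf)/t\to\min_{B_T}f-\max_{B_T}f<0 .
\]
Its superlevel sets are therefore compact. As $T\to\infty$, $J_T$ decreases to $J$. So $J$ also has compact superlevel sets and attains its supremum, which proves (b).

For $\delta>0$, the compact sets $\{J_T\ge D_\ell+\delta\}$ decrease to the empty set, and so are empty for large $T$. Let $f$ maximize such a $J_T$, and set
\[
R\propto p\,e^{-f/c}\mathbf 1_{B_T},\qquad S\propto q\,e^{f/(1-c)}\mathbf 1_{B_T}.
\]
The first-order conditions say that $R$ and $S$ have equal moments up to degree $\ell$. Their cost is $J_T(f)-Rf+Sf=J_T(f)<D_\ell+\delta$. Conversely, for any pair in (c) and any polynomial $f$ of degree at most $\ell$, the Gibbs variational inequality bounds the cost from below by $J(f)-Rf+Sf=J(f)$.
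\end{proof}

\subsection{Lifting to $\R^d$}

Let $R$ be a density on $\R^r$ supported in $\{|\theta|\le\sqrt d/4\}$. Its \emph{spherical lift} $R^V$ is the law of
\begin{equation}\label{eq:lift}
x=\rho\Bigl(V\theta/\sqrt d+\sqrt{1-|\theta|^2/d}\;u\Bigr).
\end{equation}
Here $\theta\sim R$, $\rho^2\sim\chi_d^2$, and $u$ is a uniform unit vector orthogonal to $V$, all independent. We have
\[
\frac{dR^V}{dG_d}(x)=\frac{R(\theta)}{\pi_d(\theta)},\qquad \theta=\frac{\sqrt d\,V^Tx}{|x|},\qquad \pi_d(\theta)\propto(1-|\theta|^2/d)^{(d-r-2)/2}.
\]
The density $\pi_d$ converges locally uniformly to the standard Gaussian density $g$ on $\R^r$. On $\{|\theta|\le\sqrt d/4\}$ it satisfies $|\log\pi_d(\theta)|\le C(1+|\theta|^2)$.

Averaging a polynomial in $x/|x|$ over $u$ gives a polynomial in $\theta$ of no larger degree. Hence, if $R$ and $S$ have equal moments up to degree $\ell$, then $R^V-S^V$ annihilates all polynomials in $x/|x|$ of degree at most $\ell$.

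A sequence of pairs $(R_d,S_d)$ is \emph{regular with cost $E$} if the following hold.
\begin{itemize}
\item Under $R_d^V$, both $\log(dR_d^V/dG_d)$ and $\log(dR_d^V/dP_V)$ have bounded moments. The same holds with $S_d,Q_V$ in place of $R_d,P_V$.
\item $\limsup\ cD(R_d^V\|P_V)+(1-c)D(S_d^V\|Q_V)\le E$.
\end{itemize}
These conditions do not depend on $V$.

\begin{lemma}\label{lem:regular}
Let $R,S$ be bounded densities on $\R^r$. The following sequences are regular with cost $cD(R\|p)+(1-c)D(S\|q)$.
\begin{enumerate}
\item[(a)] The constant sequence $(R,S)$, if $R$ and $S$ have compact support.
\item[(b)] The images of $R$ and $S$ under $\Psi(y)=(T\sin(y_i/T))_{i\le r}$, if A2 holds, $R$ and $S$ decay faster than every power, and $T=T_d\to\infty$ with $\sqrt r\,T\le\sqrt d/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y\sim R$, and put $\theta=y$ in (a) and $\theta=\Psi(y)$ in (b). In both cases $|\theta|\le|y|$ and $\theta\to y$. We have
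\begin{equation}\label{eq:llr}
\log\frac{dR_d^V}{dP_V}=\log\frac{R_d(\theta)}{\pi_d(\theta)}+\log\frac{g(\rho\theta/\sqrt d)}{p(\rho\theta/\sqrt d)} .
\end{equation}
In case (b),
\[
R_d(\theta)=\prod_i|\cos(y_i/T)|^{-1}\sum_{y':\Psi(y')=\theta}R(y').
\]
Almost surely there is one preimage in each cube $\pi Tj+[-\pi T/2,\pi T/2]^r$, $j\in\mathbb Z^r$. The cubes with $j\ne0$ contribute $o(1)$ in total, uniformly in $\theta$. So the sum is bounded, and $R_d(\theta)\to R(y)$. The variable $\log|\cos(y_i/T)|$ is bounded on $|y_i|\le T$. Its moments on $|y_i|>T$ tend to zero, because $R$ decays rapidly and every power of $\log|\cos|$ is locally integrable.

In both cases, the first term of \eqref{eq:llr} thus has a positive part with bounded moments. So does the second term, by A1 in case (a) and A2 in case (b), since $\rho/\sqrt d$ has uniformly bounded exponential moments. Negative parts are controlled by the general inequality $\mu(\log(d\mu/d\nu)<-t)\le e^{-t}$. Finally, \eqref{eq:llr} converges in probability to $\log(R(y)/p(y))$, so its mean converges to $D(R\|p)$. The argument for $S$ is the same.
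\end{proof}

\subsection{The modified sample}

Let $(R_d,S_d)$ be regular with cost $E$, and fix $\epsilon\in[0,1)$. Let $a_i,a_i'$, $i\le N$, be independent with law $G_d$. Select $\xi_i\in\{a_i,a_i'\}$ by any randomized rule, which may depend on all these points, such that each $\xi_i$ has law $G_d$.

Independently, draw a uniform $V$ and a random set $I$ containing each index independently with probability $\epsilon$. Put $Z_i=\xi_i$ for $i\in I$. For $i\notin I$, draw $Z_i$ independently from $R_d^V$ if $i\le n$ and from $S_d^V$ if $i>n$. Form $Z'$ as in Theorem~\ref{thm:pair}, from the law of $Z$ averaged over $V$ and $I$.

\begin{lemma}\label{lem:change}
There is $C_0=C_0(p,q)$ with the following property. Let $\mathcal A_d$ be events with $\Pb(Z\in\mathcal A_d)\ge N^{-15}$ or $\Pb(Z'\in\mathcal A_d)\ge N^{-15}$. Then, uniformly over such events,
\[
\E_V(P_V^n\times Q_V^m)(\mathcal A_d)\ge\exp\bigl(-N(E+C_0\epsilon+o(1))\bigr).
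\]
In particular, if $Z$ satisfies \eqref{eq:pair} for large $d$, then every kernel test has $\Eup\le E+C_0\epsilon$.
\end{lemma}

\begin{proof}
Write $P_i=P_V$ for $i\le n$ and $P_i=Q_V$ for $i>n$. By a union bound, the joint law of any $j$ of the $\xi_i$ is at most $2^jG_d^{\,j}$. So, given $(V,I)$, the log-density of $Z$ with respect to $\prod_iP_i$, evaluated at $Z$, is at most $\sum_iA_i$. Here $A_i$ is the log-likelihood ratio of the $i$th lift against $P_i$ when $i\notin I$, and
\[
A_i=\log2+\Bigl|\log\frac{dG_d}{dP_i}(a_i)\Bigr|+\Bigl|\log\frac{dG_d}{dP_i}(a_i')\Bigr|\qquad\text{when } i\in I .
\]
Given $V$, the $A_i$ are independent, with laws that do not depend on $V$. They have bounded moments, by regularity and A1. Their means sum to at most $N(E+C_0\epsilon+o(1))$. For each fixed $\delta>0$, Rosenthal's inequality gives
\begin{equation}\label{eq:rosenthal}
\Pb\Bigl(\sum_iA_i>N(E+C_0\epsilon+\delta)\Bigr)=O(N^{-16}).
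\end{equation}

To treat $Z'$, take the two inserted pairs from two independent copies of the whole construction. Condition also on the matrices and index sets of these copies, and on all chosen positions. The bound on the log-density changes in three ways: we add $4\log2$, remove four of the $A_i$, and add four terms
\[
\log\frac{d\nu}{dG_d}(\zeta)+\log\frac{dG_d}{dP_i}(\zeta).
\]
Here $\nu$ is the conditional law of $\zeta$, which is a lift or $G_d$. The first summand has bounded moments by regularity. The second has bounded moments because, unconditionally, $\zeta$ has law $G_d$ and is independent of $V$. Thus \eqref{eq:rosenthal} also holds for the new bound.

Change measure on the part of $\mathcal A_d$ where the log-density is at most $N(E+C_0\epsilon+\delta)$, and average over the conditioning. This gives the lower bound $e^{-N(E+C_0\epsilon+\delta)}(N^{-15}-O(N^{-16}))$. For the last statement, take $\mathcal A_d=\{U_k\le0\}$ and use Theorem~\ref{thm:pair}.
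\end{proof}

We shall use the following facts about spherical harmonics \cite{AtkinsonHan}. The dimension $M_j$ of the harmonics of degree $j$ on $S^{d-1}$ is nondecreasing in $j$, and is of order $d^j$ for fixed $j$. The projection on this space has kernel $M_jC_j(\langle\cdot,\cdot\rangle)$. Laplace's formula states that $C_j(t)=\E(t+i\sqrt{1-t^2}\,\upsilon)^j$, where $\upsilon$ is a coordinate of a uniform point of $S^{d-2}$. Hence
\begin{equation}\label{eq:laplace}
|C_j(t)|\le\E\bigl(t^2+(1-t^2)\upsilon^2\bigr)^{j/2}\le1 .
\end{equation}

\section{Proof of Theorem~\ref{thm:stair}}
\label{app:stair}

\subsection{Converse}

Fix $\epsilon\in(0,1/2)$. By Lemma~\ref{lem:dual}(c), choose bounded, compactly supported $R,S$ with equal moments up to degree $\ell$ and cost at most $D_\ell+\epsilon$. Put
\[
\Delta_V=\frac{dR^V}{dG_d}-\frac{dS^V}{dG_d},\qquad \Gamma(x,y)=\E_V\Delta_V(x)\Delta_V(y).
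\]
Then $|\Delta_V|\le B$, with $B$ independent of $d$. Also, $\Gamma$ has $G_d$-mean zero in each variable.

The function $\Delta_V$ depends only on $\hat x=x/|x|$, and is orthogonal to the harmonics of degree at most $\ell$. The kernel $\Gamma$ is invariant under rotations, so its integral operator is scalar on each space of harmonics. Thus, almost everywhere,
\[
\Gamma(x,y)=\sum_{j>\ell}b_jC_j(\langle\hat x,\hat y\rangle),
\]
where $b_j$ is the squared norm of the degree $j$ component of $\Delta_V$. In particular $\sum_jb_j\le B^2$. The operator has eigenvalues $b_j/M_j$. Writing $\lambda$ for its norm on $L^2(G_d)$, and using \eqref{eq:laplace}, we obtain
\begin{equation}\label{eq:gammabounds}
\lambda\le Cd^{-(\ell+1)},\qquad |\Gamma(x,y)|\le C\bigl(|\langle\hat x,\hat y\rangle|+d^{-1/2}\bigr)^{\ell+1}.
\end{equation}

The next estimate is similar to the bound on Gegenbauer matrices in \cite{Ghorbani}. We include a proof because we need a very small failure probability.

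\begin{lemma}\label{lem:gram}
Let $x_1,\dots,x_L$ be independent with law $G_d$, where $L=O(d^{\ell+1-\delta})$. Let $A_{ij}=\Gamma(x_i,x_j)\mathbf 1\{i\ne j\}$. For fixed $\eta_0\in(0,1]$, the probability that $\|A\|>\eta_0$ decays faster than every power of $d$.
\end{lemma}

\begin{proof}
By adding points, assume $L=2^J$ with $J\geq1$. Put $\eta=\eta_0/J$ and $\vartheta=C(\log d/\sqrt d)^{\ell+1}$. By \eqref{eq:gammabounds}, all entries of $A$ are at most $\vartheta$ in absolute value, except with probability $2L^2e^{-(\log d)^2/2}$.

Let $\mathcal I$ be a dyadic interval of indices, with halves $\mathcal I'$ and $\mathcal I''$. Writing $A_{\mathcal I}$ for the principal submatrix,
\begin{equation}\label{eq:dyadic}
\|A_{\mathcal I}\|\le\max\{\|A_{\mathcal I'}\|,\|A_{\mathcal I''}\|\}+\|A_{\mathcal I'\times\mathcal I''}\| .
\end{equation}
Condition on the points in $\mathcal I''$, and suppose that $\|A_{\mathcal I''}\|\le1$. The rows $v_i=(\Gamma(x_i,x_j))_{j\in\mathcal I''}$, $i\in\mathcal I'$, are independent. The operator $\varphi\mapsto\E_V\varphi(V)\Delta_V$ has squared norm $\lambda$. So, for every vector $u$,
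\[
\E\langle v_i,u\rangle^2\le\lambda\,\E_V\Bigl(\sum_ju_j\Delta_V(x_j)\Bigr)^2\le\lambda(1+B^2)|u|^2 .
\]

The matrix Chernoff bound \cite{Tropp} states the following. If $Y_i$ are independent positive semidefinite matrices of size at most $L$, with $\|Y_i\|\le b$ and $\|\sum_i\E Y_i\|\le\mu$, then $\Pb(\|\sum_iY_i\|\ge t)\le L2^{-t/b}$ for $t\ge2e\mu$. Apply it with $Y_i=v_iv_i^T\mathbf 1\{|v_i|^2\le L\vartheta^2\}$ and $t=\eta^2$. Both $L\lambda$ and $L\vartheta^2$ are $O(d^{-\delta/2})$, while $\eta\ge c_1/\log d$. The failure probability is therefore at most $L\exp(-d^{\delta/4})$ for large $d$.

Take a union bound over the fewer than $L$ dyadic intervals. Outside the exceptional events, induction with \eqref{eq:dyadic} gives $\|A_{\mathcal I}\|\le j\eta\le1$ whenever $|\mathcal I|=2^j$. The case $j=J$ is the claim.
\end{proof}

\paragraph{Points with a prescribed pair density}
Let $\kappa=(1-\epsilon)^2/\epsilon^2$. For a function $h$ of two variables and distinct $i,j\le n$, write
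\[
\tilde h_{ij}=h(a_i,a_j)-h(a_i,a_j')-h(a_i',a_j)+h(a_i',a_j').
\]
Let $F$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $\tilde\Gamma_{ij}$. Let $A$ be the matrix of Lemma~\ref{lem:gram} on the $2n$ points $a_i,a_i'$. Taking differences within pairs multiplies the norm by at most two, and so does deleting the diagonal. Hence $\|F\|\le4\|A\|$. The event $\mathcal G=\{\kappa\|F\|\le1/2\}$ therefore fails with probability smaller than every power of $d$.

On $\mathcal G$, let $\Sigma$ have unit diagonal and off-diagonal entries $\sin(-\pi\kappa F_{ij}/2)$. The operator norm is submultiplicative for entrywise products, so
\[
\|\Sigma-\mathrm{Id}\|\le\sinh(\pi/4)<1 .
\]
Thus $\Sigma$ is a covariance matrix. Let $s_1,\dots,s_n$ be the signs of a centered Gaussian vector with covariance $\Sigma$. This use of the sine follows Krivine's rounding \cite{Krivine}. Conditionally on the points, the signs have mean zero and
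\[
\E s_is_j=\tfrac2\pi\arcsin\Sigma_{ij}=-\kappa F_{ij}\qquad(i\ne j).
\]
Outside $\mathcal G$, use independent uniform signs. For $i\le n$, put $\xi_i=a_i$ if $s_i=1$ and $\xi_i=a_i'$ otherwise. For $i>n$, put $\xi_i=a_i$. Each $\xi_i$ has law $G_d$.

Let $|h|\le1$, and let $i,j\le n$ be distinct. Expanding $h(\xi_i,\xi_j)$ in the two signs gives
\[
\E h(\xi_i,\xi_j)=\int h\,dG_d^{\,2}-\frac\kappa4\E\bigl[\tilde\Gamma_{ij}\tilde h_{ij}\mathbf 1_{\mathcal G}\bigr].
\]
Since $\Gamma$ has mean zero in each variable, $\E\tilde\Gamma_{ij}\tilde h_{ij}=4\int h\Gamma\,dG_d^{\,2}$. Hence
\begin{equation}\label{eq:repel}
\Bigl|\E h(\xi_i,\xi_j)-\int h\,(1-\kappa\Gamma)\,dG_d^{\,2}\Bigr|\le4\kappa B^2\,\Pb(\mathcal G^c).
\end{equation}

\paragraph{Cancellation}
Build the modified sample $Z$ from $R,S,\epsilon$ and these $\xi_i$. Given $V$, the one-point laws in the two samples differ by $(1-\epsilon)\Delta_VG_d$. Each pair of points has the product law, except for the correction \eqref{eq:repel}. That correction applies when both indices are at most $n$ and both lie in $I$. Therefore, uniformly over $|h|\le1$,
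\[
\E U_h(Z)=\bigl((1-\epsilon)^2-\epsilon^2\kappa\bigr)\int h\Gamma\,dG_d^{\,2}+O(\Pb(\mathcal G^c))=O(\Pb(\mathcal G^c)).
\]
So \eqref{eq:pair} holds for large $d$. Lemmas~\ref{lem:regular}(a) and~\ref{lem:change} give $\Eup\le D_\ell+(1+C_0)\epsilon$. Letting $\epsilon\to0$ proves (i).

\subsection{Achievability}

Put $\sigma^2=d\log d$. In any orthonormal coordinates, the functions $e^{-|x|^2/(2\sigma^2)}x^j/(\sigma^{|j|}\sqrt{j!})$, indexed by multi-indices $j$, form an orthonormal basis of the Gaussian RKHS. For a fixed polynomial $f$ of degree at most $\ell$, the witness
\begin{equation}\label{eq:gausswit}
h(x)=v(x)f(V^Tx),\qquad v(x)=e^{(d-|x|^2)/(2\sigma^2)},
\end{equation}
thus has $\|h\|_k=O(\sigma^\ell)$. On acceptance, $\hat P_nh-\hat Q_mh\le\|h\|_k\gamma_{n,m}=o(1)$.

Let $f_\ell$ attain $D_\ell$, and take $f=(1-\eta)f_\ell$ with $\eta\in(0,1)$. We have $0<v\le1+o(1)$, and $v\to1$ in probability under $P_V$ and $Q_V$. For large $d$,
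\[
e^{-Nh(x)/n}\le1+e^{-f_\ell(V^Tx)/c},\qquad e^{Nh(x)/m}\le1+e^{f_\ell(V^Tx)/(1-c)} .
\]
Dominated convergence gives \eqref{eq:mgf}. By Lemma~\ref{lem:chernoff} and the concavity of $J$, we get $\Elo\ge J(f)\ge(1-\eta)D_\ell$. Letting $\eta\to0$ proves (ii). \qed

\section{Proof of Theorem~\ref{thm:collapse}}
\label{app:collapse}

\subsection{Matching many moments at the cost of a few}

\begin{lemma}\label{lem:highpass}
Assume A2, and let $\ell=\lfloor s\rfloor$ and $\delta>0$. There is $\eta>0$ with the following property. For every $T=T_d\to\infty$ with $\sqrt r\,T\le\sqrt d/4$, there is a regular sequence $(R_d,S_d)$ with cost $D_\ell+\delta$, supported in $[-T,T]^r$, whose moments agree up to degree $\lfloor\eta T\rfloor$.
\end{lemma}

\begin{proof}
Take bounded densities $R_0,S_0$ from Lemma~\ref{lem:dual}(c), with cost at most $D_\ell+\delta/2$. Let $\varphi$ be a real Schwartz function whose Fourier transform equals $1$ on $[-1,1]^r$. For $\eta\in(0,1)$, put
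\[
\nu=(R_0-S_0)*\varphi_\eta,\qquad \varphi_\eta(y)=\eta^r\varphi(\eta y).
\]
The difference $R_0-S_0$ has compact support and annihilates polynomials of degree at most $\ell$. Taylor's formula gives, for every $A$,
\[
|\nu(y)|\le C_A\,\eta^{r+\ell+1}(1+\eta|y|)^{-A}.
\]
Consequently $\int|\nu(y)|(1+|y|^s)\,dy\le C\eta^{\ell+1-s}$, which tends to zero with $\eta$.

Since $\int\nu=0$, the positive and negative parts of $\nu$ have the same mass $b$. Define
\[
R=\frac{R_0+\nu_-}{1+b},\qquad S=\frac{S_0+\nu_+}{1+b}.
\]
These densities are bounded and decay faster than every power. As $R-S$ is proportional to $R_0-S_0-\nu$, their Fourier transforms agree on $[-\eta,\eta]^r$. For small $\eta$ we have $|\nu|\le1$, so convexity and A2 give
\[
D(R\|p)\le D(R_0\|p)+\int\nu_-\log\frac{\nu_-}{b\,p}\le D(R_0\|p)+b\log\frac1b+C\eta^{\ell+1-s}.
\]
The same bound holds for $S$. Fix $\eta$ so small that the cost of $(R,S)$ is at most $D_\ell+\delta$.

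Let $R_d,S_d$ be the images of $R,S$ under the map $\Psi$ of Lemma~\ref{lem:regular}(b). If $f$ is a polynomial of degree at most $\eta T$, then $f\circ\Psi$ is a trigonometric polynomial with frequencies in $[-\eta,\eta]^r$. Hence $R_df=S_df$.
\end{proof}

For parts (i) and (ii), build the modified sample $Z$ from this sequence, with $\epsilon=0$. Put $L=\lfloor\eta T\rfloor$ and $\mu_V=R_d^V-S_d^V$. Then
\[
\E U_h(Z)=\int h\,d\Lambda,\qquad \Lambda=\E_V\,\mu_V\otimes\mu_V .
\]
For two independent points of the form \eqref{eq:lift}, the inner product of their directions is
\begin{equation}\label{eq:inner}
t=a+\sqrt b\,\upsilon',\qquad a=\langle\theta,\theta'\rangle/d,\qquad b=(1-|\theta|^2/d)(1-|\theta'|^2/d).
\end{equation}
Here $\upsilon'$ has density $c_d(1-\upsilon'^2)^{(d-r-3)/2}$, with $c_d\le\sqrt d$. Since $|a|\le1/16$,
\begin{equation}\label{eq:tail}
\Pb(|t|>1/2\mid\theta,\theta')\le e^{-c_1d}.
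\end{equation}

\subsection{Arbitrary kernels}

Take $T=\kappa d^{1/3}$, with a small constant $\kappa$ chosen below. Each of the four laws that make up $\Lambda$ is invariant under simultaneous rotations. Under each of them, the two radii are independent $\chi_d$ variables, independent of the directions. These laws therefore have the same conditional distribution given $t$. So the total variation norm of $\Lambda$ equals that of its image under $t$.

For $|t|\le1/2$ and large $d$, the conditional density of \eqref{eq:inner} is
\[
\varrho(t\mid\theta,\theta')=c_d\,b^{-1/2}\bigl(1-(t-a)^2/b\bigr)^{(d-r-3)/2}.
\]
Replace $\theta$ by $z\theta$, where $z$ is complex with $|z|\le2$, and read $|\theta|^2$ as $z^2|\theta|^2$. With $\tau=T^2/d\to0$, we have $|a|+|b-1|\le C\tau$. Hence
\[
1-(t-a)^2/b=1-t^2+O(\tau|t|+\tau^2).
\]
This quantity has real part at least $1/2$ and modulus at most $1+C'\tau^2$. Thus $\varrho(t\mid z\theta,\theta')$ is analytic on $|z|\le2$, and is bounded there by $2\sqrt d\,e^{C'T^4/d}$.

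Its $j$th Taylor coefficient in $z$ is a homogeneous polynomial of degree $j$ in $\theta$. For $j\le L$, this coefficient integrates to zero against $R_d-S_d$. Cauchy's estimate for the remaining terms at $z=1$, together with \eqref{eq:tail}, gives
\[
\|\Lambda\|_{\rm TV}\le8\sqrt d\,e^{C'T^4/d}\,2^{-L}+4e^{-c_1d}.
\]
We have $T^4/d=\kappa^3T$. Choose $\kappa$ with $C'\kappa^3\le\eta/4$. The right side is then at most $\exp(-c_1d^{1/3})$, which is eventually smaller than $N^{-7}$. Lemma~\ref{lem:change} gives $\Eup\le D_{\lfloor s\rfloor}+\delta$. Letting $\delta\to0$ proves (i).

\subsection{The distribution-free test}

\paragraph{Converse}
Take $T=\sqrt d/(4\sqrt r)$. For unit vectors $u,u'$, let $\bar k(u,u')=\E k(\rho Ou,\rho'Ou')$. Here $O$ is a uniform orthogonal matrix, and $\rho,\rho'$ are independent $\chi_d$ variables. This kernel is continuous, positive definite, invariant under rotations and bounded by $K$. By Schoenberg's theorem \cite{Schoenberg},
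\[
\bar k(u,u')=\sum_{j\ge0}b_jC_j(\langle u,u'\rangle),\qquad b_j\ge0,\qquad \sum_jb_j\le K .
\]
Therefore $\E U_k(Z)=\sum_jb_j\int C_j(t)\,d\Lambda$. The terms with $j\le L$ vanish by moment matching. For $j>L$ and $|t|\le1/2$, \eqref{eq:laplace} gives $|C_j(t)|\le2^{-L/2}+\Pb(|\upsilon|>1/2)$. With \eqref{eq:tail}, we obtain, for large $d$,
\[
\E U_k(Z)\le Ke^{-c_1\sqrt d}\le K(1/n+1/m).
\]
By \eqref{eq:bias} and Markov's inequality, the test accepts $Z$ with probability at least $1/2$. Apply Lemma~\ref{lem:change} to the acceptance region and let $\delta\to0$. This proves (ii).

\paragraph{Achievability}
For the kernel $e^{\sqrt d\langle x,y\rangle}$, expansion in monomials shows that $x\mapsto e^{i\langle w,x\rangle}$ has squared norm $e^{|w|^2/\sqrt d}$ in the complexified RKHS. Multiplying the kernel by $e^{-\sqrt d}$ multiplies squared norms by $e^{\sqrt d}$.

Fix a trigonometric polynomial $f$, and take $w=\sqrt d\,Vu$ for each of its frequencies $u$. It follows that $h(x)=f(\sqrt d\,V^T\tilde x)$ has $\|h\|_k\le e^{C\sqrt d}$. On acceptance, $\hat P_nh-\hat Q_mh\le\|h\|_k\gamma_{n,m}=o(1)$. The functions $h$ are uniformly bounded, and $h(x)-f(V^Tx)\to0$ in probability. Lemmas~\ref{lem:chernoff} and~\ref{lem:dual}(a) give $\Elo\ge D^*$. The converse in Section~\ref{sec:pre} completes (iii). \qed

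\section{Proof of Theorem~\ref{thm:opt}}
\label{app:opt}

\subsection{The sliced test}

Each function $k_1(\cdot,b)$ is an average of indicators of intervals. Hence
\[
d_{k_1}^2(\hat P_n^v,\hat Q_m^v)\le2\sup_b\bigl|(\hat P_n^v-\hat Q_m^v)k_1(\cdot,b)\bigr|\le4\sup_H|\hat P_n(H)-\hat Q_m(H)|,
\]
where $H$ ranges over half-spaces. These have VC dimension $d+1$. So, for every $P$, with probability at least $1-\alpha/2$,
\[
\sup_H|\hat P_n(H)-P(H)|\le C'\sqrt{(d+\log(1/\alpha))/n};
\]
see \cite{BLM}. The same bound for $\hat Q_m$ proves the level constraint.

By Lemma~\ref{lem:dual}(a) and bounded convergence, $J$ comes arbitrarily close to $D^*$ on finite sums
\[
f(\theta)=\sum_jf_j(\langle u_j,\theta\rangle),\qquad f_j(t)=a_j\cos(b_jt+\phi_j)e^{-\eta t^2},\qquad |u_j|=1,\quad 0<\eta<1 .
\]
Each $f_j$ lies in the RKHS of $k_1$, since $\int|\hat f_j(u)|^2e^{u^2/2}\,du<\infty$. If $N/d\to\infty$, the threshold tends to zero. Acceptance then implies $\hat P_nh-\hat Q_mh\le o(1)$ for $h(x)=f(V^Tx)$. Lemma~\ref{lem:chernoff} and the converse in Section~\ref{sec:pre} prove (i).

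\subsection{The trimmed test}

\paragraph{Level}
Under the null hypothesis, condition on the shuffled sample and the weights. The labels then form a uniformly random split. The vectors $v_i=\omega_i\Phi(z_i)$ satisfy $|v_i|^2\le M\log N$. The left side of \eqref{eq:trim} has conditional mean
\[
\Bigl(\frac1n+\frac1m\Bigr)\frac1{N-1}\sum_i|v_i-\bar v|^2\le2\Bigl(\frac1n+\frac1m\Bigr)M\log N .
\]
Markov's inequality and a union bound over the at most $\log N$ values of $\epsilon$ give level $\alpha$.

\begin{lemma}\label{lem:feasible}
For each fixed $\epsilon$ there is $A=A(p,q,c,\epsilon)$ with the following property. For large $d$ and every $V$, program \eqref{eq:program} is feasible with value at most $AN$, except with $P_V^n\times Q_V^m$-probability $2e^{-N(D^*+1)}$.
\end{lemma}

\begin{proof}
Let $\psi(t)$ be the supremum of $\max\{P_V(\mathcal B),Q_V(\mathcal B)\}$ over all $d$, $V$ and sets $\mathcal B$ with $G_d(\mathcal B)\le t$. The laws of $dP_V/dG_d$ and $dQ_V/dG_d$ under $G_d$ do not depend on $d$ or $V$. Hence $\psi(t)\to0$ as $t\to0$.

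Since $G_d|\Phi|^2=M$, the probability that more than $\epsilon N/2$ points have $|\Phi(z_i)|^2>M\log N$ is at most $2^N\psi(1/\log N)^{\epsilon N/2}$. This is eventually smaller than $e^{-N(D^*+1)}$.

Next we use a sample compression argument \cite{LW}. Suppose that some unit vector $u$ satisfies $\langle u,\Phi(z_i)\rangle>A$ for all $i$ in a set $\mathcal I$ of size $\lceil\epsilon N/2\rceil$. Let $b$ be the point of least norm in the convex hull of these $\Phi(z_i)$. Then $|b|>A$, and
\[
\langle b/|b|,\Phi(z_i)\rangle\ge|b|>A\qquad\text{for all } i\in\mathcal I .
\]
By Carath\'eodory's theorem, $b$ is also the point of least norm in the convex hull of a subset $\mathcal I_0\subset\mathcal I$ of size at most $M+1$.

Fix $\mathcal I_0\subset\mathcal I$, and condition on the points in $\mathcal I_0$. They determine $b$. By Chebyshev's inequality under $G_d$, each other point satisfies the last display with probability at most $\psi(A^{-2})$. There are at most $3^N$ pairs $(\mathcal I_0,\mathcal I)$. So the probability that such a vector $u$ exists is at most
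\[
3^N\psi(A^{-2})^{\epsilon N/2-M-1}.
\]
As $M\le\sqrt N$, this is at most $e^{-N(D^*+1)}$ for a large fixed $A$ and large $d$.

Outside these two events, the feasible set $\Omega$ is nonempty. Moreover, for each unit vector $u$, it contains the indicator of the points with $\langle u,\Phi(z_i)\rangle\le A$ and $|\Phi(z_i)|^2\le M\log N$. By the minimax theorem,
\[
\min_{\omega\in\Omega}\Bigl|\sum_i\omega_i\Phi(z_i)\Bigr|=\max_{|u|\le1}\min_{\omega\in\Omega}\sum_i\omega_i\langle u,\Phi(z_i)\rangle\le AN .\qedhere
\]
\end{proof}

\paragraph{Exponent}
By Lemma~\ref{lem:dual}(a), fix a trigonometric polynomial $f$ with $J(f)\ge D^*-\delta/2$. Put $h(x)=f(V^Tx)$, and let $C_1=2/\min\{c,1-c\}$, so that $N/\min\{n,m\}\le C_1$ eventually. Choose $\epsilon\in\{1/2,1/3,\dots\}$ with $C_1\epsilon\|f\|_\infty\le\delta/4$, and take $A$ from Lemma~\ref{lem:feasible}.

Let $f_j$ be the Taylor polynomial of $f$ at the origin, of degree $2j-1$. With constants $C_f$ and $b_f$ depending only on $f$,
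\[
|f-f_j|\le e_j,\qquad e_j(\theta)=C_f\frac{(b_f|\theta|)^{2j}}{(2j)!}.
\]
Write $\|\cdot\|_2$ for the norm in $L^2(G_r)$. Since $\||\theta|^{2j}\|_2\le(r+4j)^j$, we have $\|e_j\|_2\to0$. Fix $j$ with $C_1(A+1)\|e_j\|_2\le\delta/4$.

If $N\ge d^{4j+1}$, then $L\ge2j$ for large $d$. The polynomials $f_j(V^Tx)$ and $e_j(V^Tx)$ are then linear functions of $\Phi(x)$, with coefficient norms $\|f_j\|_2$ and $\|e_j\|_2$.

Suppose that the test accepts and the conclusion of Lemma~\ref{lem:feasible} holds. We bound $\hat P_nh-\hat Q_mh$ in three steps.
\begin{enumerate}
\item Inserting the weights $\omega_i$ changes this difference by at most $C_1\epsilon\|f\|_\infty\le\delta/4$.
\item Replacing $f$ by $f_j$ changes the weighted difference by at most
\[
\frac{C_1}N\sum_i\omega_ie_j(V^Tz_i)\le C_1(A+1)\|e_j\|_2\le\delta/4 .
\]
\item Since \eqref{eq:trim} fails, the weighted difference for $f_j$ is $O(\|f_j\|_2N^{-1/4}\log N)=o(1)$.
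\end{enumerate}
Thus $\hat P_nh-\hat Q_mh\le\delta/2+o(1)$. Lemmas~\ref{lem:chernoff} and~\ref{lem:feasible} give
\[
\beta\le\exp\bigl(-N(D^*-\delta-o(1))\bigr)+2e^{-N(D^*+1)} .
\]
This proves (ii), with $a=4j+1$. \qed

\end{document}
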